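# The Quadratic Limit of Schedule Tuning in Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning the mask schedule of a masked diffusion model (MDM) to a task can reduce the number of sampling steps. We determine how large the reduction can be. Call a target *$\kappa$-soft* if the context changes the probability of a token by at most a factor $\kappa$. Suppose that some $K$-step random-order schedule, with any denoiser, samples such a target accurately. We prove that one explicit schedule, which knows nothing else about the target, is then accurate with $\tilde O(\kappa K^2)$ steps. Accuracy is measured conditionally on the unmasking order, as in the usual factorization error. The bound is sharp: for sequences of length $n$, the number of untuned steps needed to match $K$ tuned steps is $\min\{\kappa K^2,n\}$, up to logarithmic factors. The main ingredient is a lower bound for every individual soft target, with no dependence on length or vocabulary size. It follows from a speed limit on how fast tokens can become predictable along the unmasking path.

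## 1 Introduction

An MDM generates a sequence by revealing several tokens at each step, and a schedule decides how many. Chen et al. [1] showed that every mask schedule minimizes a suitably weighted kinetic energy. By tuning the weight to the task, they saved a factor of two to four in steps on several benchmarks, and nothing on others. Their energies do not depend on the target, and they left the relation between tasks and schedules open.

Later work expressed the sampling error through the *information profile* of the target and optimized the schedule for a given profile [2, 3, 4, 5]. Tuning helps when the profile rises in a few narrow windows. For an MDS code the profile has a single jump, and two well-placed steps replace order $n$ steps [3]. For a noisy random mixture, order $n$ steps become about $\sqrt n$ [4]. These examples raise three questions. How narrow can the windows be for a general target? How much can any search over schedules save? Which property of the data decides between a moderate and an exponential saving?

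We answer these questions using one target-dependent quantity, the *cut energy* $\mathcal E$. It is the pointwise mutual information across a random cut of the sequence. An untuned schedule needs at most about $\mathcal E$ steps, in line with known upper bounds [4, 6, 7]. We prove that every schedule needs at least about $\sqrt{\mathcal E/\kappa}$ steps. We assume no locality, mixing or latent structure.

Our contributions are:

- **A speed limit.** The information profile of a soft target cannot rise abruptly (Theorem 3.2).
- **A lower bound for every soft target.** It covers all random-order schedules and all denoisers, and it is dimension-free (Theorem 3.3).
- **A quadratic law.** One untuned schedule with $\tilde O(\kappa K^2)$ steps matches every tuned $K$-step sampler (Theorem 3.4).
- **Sharpness.** The dependence on $K$, $\kappa$ and $n$ is optimal up to logarithms (Theorem 3.5). In particular, softness cannot be dropped.

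## 2 Background

### 2.1 Masked Diffusion Models and Their Schedules

Let $p$ be a strictly positive distribution on $\mathcal D^n$, where $n\ge2$ and the vocabulary $\mathcal D$ has finite size $d$. Write $x^i$ for a token and $x^S$ for the tokens in positions $S$. Let $\sigma$ be a uniformly random order of the positions, and let $S_t=\{\sigma_1,\dots,\sigma_t\}$.

**Definition 2.1 (Schedule and sampler).** A *schedule* is a possibly random set $B\subseteq\{0,\dots,n-1\}$ that contains $0$ and is independent of $\sigma$. Its number of steps is $\mathbb E|B|$. At each $b\in B$, a *denoiser* $\hat\pi$ reads the first $b$ revealed positions and their values. It outputs a distribution $\hat\pi_b^i$ for every masked position $i$. With $b(t)=\max\{b\in B:b\le t\}$, the sampler produces $x$ with probability

$$\hat p(x\mid\sigma,B)=\prod_{t=0}^{n-1}\hat\pi_{b(t)}^{\sigma_{t+1}}(x^{\sigma_{t+1}}).$$

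The *exact* denoiser outputs $p(x^i=\cdot\mid x^{S_b})$.

Any mask schedule $\alpha_t$ run for $K$ steps has this form, including the Beta schedules of [1]. If tokens are revealed independently, the step sizes are multinomial. If the number revealed per step is fixed, $B$ is deterministic.

**Definition 2.2 (Sampling error).** The error of the sampler is

$$\Delta_p(B,\hat\pi)=1-\mathbb E_{\sigma,B}\sum_x\sqrt{p(x)\,\hat p(x\mid\sigma,B)}\ \in[0,1].$$

We write $\Delta_p(B)$ when the denoiser is exact.

This is half the mean squared distance between $p$ and $\hat p(\cdot\mid\sigma,B)$ under the square-root embedding into the sphere. It bounds the squared Hellinger distance from $p$ to the output law. By Jensen's inequality,

$$\Delta_p(B,\hat\pi)\le\tfrac12\,\mathbb E_{\sigma,B}\,\mathrm{KL}\big(p\,\|\,\hat p(\cdot\mid\sigma,B)\big).\tag{1}$$

For the exact denoiser, the expectation in (1) is the *factorization error* studied in [2, 3, 4, 5]. Our lower bounds therefore apply to that error too.

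### 2.2 Soft Targets

**Definition 2.3 (Softness).** For $\kappa\ge2$, the target $p$ is *$\kappa$-soft* if

$$p(x^i=c\mid x^{-i})\le\kappa\,p(y^i=c\mid y^{-i})\qquad\text{for all }i,\ c,\ x^{-i},\ y^{-i}.$$

Throughout, $\ell=1+\log\kappa$.

A conditional given a partial context is an average of conditionals given full contexts. Hence any two conditionals of the same token agree within a factor $\kappa$. Section 4 gives examples.

### 2.3 Information Profile and Cut Energy

For $0\le t\le n-1$, let

$$f_x(t)=\mathbb E_\sigma\log p(x^{\sigma_{t+1}}\mid x^{S_t}),\qquad f(t)=\mathbb E_{X\sim p}f_X(t).$$

The nondecreasing function $f$ is the information profile of [2, 3]. For the exact denoiser and a fixed $B$, the chain rule gives

$$\mathbb E_\sigma\log\frac{p(x)}{\hat p(x\mid\sigma,B)}=\sum_{t=0}^{n-1}\big(f_x(t)-f_x(b(t))\big).\tag{2}$$

**Definition 2.4 (Cut energy).** The cut energy of a sequence $x$ is

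$$\mathcal E(x)=\mathcal E_p(x)=\frac1n\sum_{j=1}^{n-1}\mathbb E_\sigma\log\frac{p(x)}{p(x^{S_j})\,p(x^{S_j^c})}.$$

Its mean $\bar{\mathcal E}$ is a normalization of the Tononi–Sporns–Edelman complexity [8], which Wainwright [4] connected to MDMs. Put $\omega_j=j(n-j)/n$. Then

$$\mathcal E(x)=\frac1n\sum_{0\le r<t\le n-1}\big(f_x(t)-f_x(r)\big)=\sum_{j=1}^{n-1}\omega_j\big(f_x(j)-f_x(j-1)\big).\tag{3}$$

Indeed, $\mathbb E_\sigma\log p(x^{S_j})=\sum_{t<j}f_x(t)$, so $f_x(t)$ has coefficient $(2t+1-n)/n$ in all three expressions.

## 3 Main Results

The letter $C$ denotes absolute constants.

### 3.1 An Untuned Schedule Pays the Cut Energy

For real $m\ge1$, let $B_m$ contain each $j\in\{0,\dots,n-1\}$ independently with probability

$$\mu_j=1-\frac{\omega_j}{m+\omega_{j+1}}.$$

This is a randomized schedule with roughly equal steps in the log-odds of the revealed fraction. It adapts ideas from [2, 4, 7], with probabilities chosen to make the following identity exact for each sequence.

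**Proposition 3.1 (Untuned error).** *The schedule $B_m$ has at most $Cm\log n$ steps. With the exact denoiser, for every $p$ and $x$,*

$$\mathbb E_{\sigma,B_m}\log\frac{p(x)}{\hat p(x\mid\sigma,B_m)}=\frac{\mathcal E(x)}m.$$

*Consequently $\Delta_p(B_m)\le\mathbb P(\mathcal E(X)>\lambda)+\lambda/(2m)$ for all $\lambda>0$.*

The proof is in Appendix C.1.

### 3.2 Every Schedule Pays Its Square Root

By (2), a tuned schedule saves steps by calling the denoiser just after the profile rises. Our first theorem limits how sharp a rise can be.

**Theorem 3.2 (Speed limit).** *Let $p$ be $\kappa$-soft, and let $\lambda\ge\ell$ satisfy $\mathbb E\,\mathcal E(X)^2\le\lambda^2$. If $0\le s<t\le n-1$ and $t-s\le\omega_s/10$, then*

$$\omega_s\big(f(t)-f(s)\big)\le C\ell\sqrt{\kappa\lambda}\,\min\Big\{t-s,\ 1+\lambda\,\frac{t-s}{\omega_s}\Big\}.$$

By (3), the left side is comparable to the energy carried by the window $(s,t]$. Thus, when $\lambda\gg\kappa\ell^2$, a window that carries energy of order $\lambda$ has relative width $(t-s)/\omega_s$ at least of order $1/(\ell\sqrt{\kappa\lambda})$.

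The proof, in Appendix C.2, uses the symmetry of pointwise mutual information. If the tokens in the window help to predict other tokens, then their own likelihood is sensitive to which tokens came before them. The random order therefore makes this likelihood fluctuate. A narrow window does not contain enough information to support large fluctuations.

**Theorem 3.3 (Lower bound for every target).** *Let $p$ be $\kappa$-soft, let $B$ have at most $K$ steps, and let $\hat\pi$ be any denoiser. For every $\lambda>0$,*

$$1-\Delta_p(B,\hat\pi)\le\sqrt{\mathbb P(\mathcal E(X)\le\lambda)}+C\Big(\frac{\ell^4\kappa K^2}{\lambda}\Big)^{1/8}.$$

In particular, the error is close to its maximum whenever the typical cut energy is much larger than $\ell^4\kappa K^2$.

Appendix C.3 proves this in three stages. First, the speed limit shows that only a small part of the energy lies near the $K$ denoiser calls. Second, the remaining energy forces the true conditionals to move while the denoiser's output is frozen. A concentration lemma shows that this happens for most orders. Third, we remove the moment assumption by splitting $p$ into components of nearly constant energy. We split according to a noisy value of the energy, which keeps the components soft.

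### 3.3 The Value of Schedule Tuning

Eliminating the energy between Proposition 3.1 and Theorem 3.3 gives the main result.

**Theorem 3.4 (Quadratic law).** *Let $\kappa\ge2$, $K\ge1$ and $0<\eta<1$, and set $m=C\ell^4\eta^{-9}\kappa K^2$. The schedule $B_m$ has $O(m\log n)$ steps and satisfies*

$$\Delta_p(B_m)\le2\,\Delta_p(B,\hat\pi)+\eta$$

*for every vocabulary, every $\kappa$-soft $p$, every schedule $B$ with at most $K$ steps, and every denoiser $\hat\pi$.*

The competitor may choose both its schedule and its denoiser with full knowledge of $p$. Revealing one token per step is exact, so $\tilde O(\min\{\kappa K^2,n\})$ untuned steps always suffice. This many are also necessary.

**Theorem 3.5 (Sharpness).** *Let $n,\kappa\ge2$, let $L=\log(n\kappa)$, and let $K\ge L^3$ be an integer. For every schedule $B$ with at most $\min\{\kappa K^2,n\}/L^6$ steps, there is a $\kappa$-soft target $p$ on sequences of length $n$ such that:*

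1. *some schedule with at most $K$ steps has factorization error at most $C/\sqrt L$;*
2. *$\Delta_p(B)\ge1-C/\sqrt L$.*

*The vocabulary can be taken binary when $\kappa K^2\ge nL^4$.*

The proofs are in Appendices C.4 and C.5. The targets in Theorem 3.5 are random codes observed through a channel whose dispersion is at most about $1/\kappa$ times its capacity.

## 4 Examples

**Noisy data.** Start with any distribution and resample each token uniformly and independently with probability $\beta$. All conditionals of the result lie in $[\beta/d,1]$, so it is $(d/\beta)$-soft. For fixed $d$ and $\beta$, tuning gives at most a quadratic speedup, whatever the clean distribution was. The noisy mixtures of [4] already attain this exponent.

**Gibbs measures.** Let $p(x)\propto\exp\sum_A\phi_A(x^A)$, with $\sum_{A\ni i,\,|A|\ge2}\|\phi_A\|_\infty\le w$ for each $i$. Then $p$ is $\max\{2,e^{4w}\}$-soft for any vocabulary and any single-site fields. The quadratic law holds for every interaction graph and every fixed $w$, including at phase transitions.

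**Extensive dependence.** Fix $\kappa$ and suppose $\bar{\mathcal E}\ge cn$. The chain rule gives $\mathcal E\le n\ell$, so $\mathbb P(\mathcal E>cn/2)\ge c/(2\ell)$. By Theorem 3.3, every sampler with error below $c/(8\ell)$ needs $\Omega(\sqrt n)$ steps.

**Nearly hard constraints.** Take $\kappa=n$ in Theorem 3.5. On a binary vocabulary, $O(\log^3n)$ tuned steps can then replace $n/\mathrm{polylog}(n)$ untuned steps.

## 5 Related Work

**Optimal schedules.** Lavenant and Zanella [2] and Chen, Cong and Li [3] derived the mean of (2). The latter also used MDS codes to show that the optimal schedule can be hard to compete with. Wainwright [4] expressed the gain from tuning through a density derived from the profile, and showed how to estimate good schedules from data. Secchi and Zanella [5] showed that smooth schedules improve only the leading constant when the corresponding density has a positive continuous limit, and that degenerate limits allow more. These works compute the gain from a given profile. We restrict which profiles can occur. To our knowledge, Theorem 3.4 is the first bound that controls the untuned step count by a polynomial in the tuned one, with only a logarithmic dependence on length.

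**Untuned schedules.** Bounds in terms of total correlation and related quantities appear in [3, 4, 6, 7], and random step sizes are used in [2, 7]. Proposition 3.1 is a pointwise variant of these results. Theorem 3.3 is a converse to such bounds, up to a square, for each soft target.

**Critical windows and techniques.** Chen and Wang [9] computed transition widths for random empirical measures and used them to separate masked from uniform and Gaussian diffusion. Our construction uses the same random-coding mechanism, together with channel resolvability [10] and dispersion [11]. The Cauchy–Schwarz step in Theorem 3.2 is related to the classical $\sqrt n$ bound on the total influence of a monotone function [12]. We also use the Efron–Stein inequality [13], Hellinger processes [14], and the Laplace mechanism of differential privacy [15].

## 6 Conclusion

For a $\kappa$-soft target with typical cut energy $\mathcal E$, the best schedule needs between roughly $\sqrt{\mathcal E/\kappa}$ and $\mathcal E$ steps. An untuned schedule achieves the upper end, and some targets achieve the lower end. Tuning is therefore worth at most a square root when $\kappa$ is bounded. Larger gains require contexts that change token probabilities by large factors.

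**Limitation.** The error $\Delta$ is conditional on the order and the schedule. Averaging over them first can give a smaller error [16], and we claim no lower bound for that criterion. Confidence-based orders and remasking are not covered. Theorem 3.4 is informative only when $\kappa K^2$ is well below $n$, which need not hold for natural language. We have not optimized the powers of $\eta$ or the logarithms, and we report no experiments.

## Appendix A. Notation

- The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The $L^2$ norm of a random variable is $\|\cdot\|_2$.
- Sums over time indices range within $\{0,\dots,n-1\}$.
- $X\sim p$ is independent of $\sigma$. The field $\mathcal F_t$ is generated by $\sigma_1,\dots,\sigma_t$ and $X^{S_t}$.
- For $i\notin S_t$, $\pi_t^i=p(X^i=\cdot\mid X^{S_t})$ and $u_t^i=\log\pi_t^i(X^i)$.
- For $r\le t$, $Q(r,t)=\frac1{n-t}\sum_{i\notin S_t}\mathrm{KL}(\pi_t^i\|\pi_r^i)$. Thus $\mathbb EQ(r,t)=f(t)-f(r)$.
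- $\delta_j=f(j)-f(j-1)\ge0$, so $\bar{\mathcal E}=\sum_j\omega_j\delta_j$.
- For $r\le t$, $k(r,t)=\mu_r\prod_{l=r+1}^t(1-\mu_l)$. This is the probability that $r$ is the last element of $B_m$ up to $t$, so $\sum_rk(r,t)=1$.

We often use $|\omega_{j+1}-\omega_j|\le1$ and $\frac12\min\{j,n-j\}\le\omega_j\le\min\{j,n-j\}$.

## Appendix B. Proofs of Auxiliary Lemmas

### B.1 Comparison of Divergences

**Lemma B.1.** *If $1/\kappa\le\pi/\pi'\le\kappa$ and $D=\mathrm{KL}(\pi\|\pi')$, then*

$$\mathbb E_\pi\log^2\frac{\pi}{\pi'}\lesssim\ell D,\qquad \mathbb E_\pi\Big(1-\frac{\pi'}{\pi}\Big)^2\lesssim\kappa D,\qquad \|\sqrt\pi-\sqrt{\pi'}\|^2\le D\lesssim\ell\,\|\sqrt\pi-\sqrt{\pi'}\|^2 .$$

*Proof.* Put $y=\log(\pi/\pi')$ and $\varphi(y)=e^{-y}-1+y$, so $D=\mathbb E_\pi\varphi(y)$. The other three quantities are the means of $y^2$, $(1-e^{-y})^2$ and $(1-e^{-y/2})^2$. We have $\varphi\asymp y^2$ for $|y|\le1$, $\varphi\asymp y$ for $y>1$, and $\varphi\asymp e^{-y}$ for $y<-1$. Since $|y|\le\log\kappa$, the three bounds with $\lesssim$ hold pointwise in each range. The remaining bound follows from $\varphi(y)=(1-e^{-y/2})^2+2\varphi(y/2)$. ∎

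In particular, for a $\kappa$-soft target and $r\le t<v\le n$,

$$\mathbb E(u_t^{\sigma_v}-u_r^{\sigma_v})^2\lesssim\ell\,(f(t)-f(r)).\tag{4}$$

### B.2 The Kernel of the Untuned Schedule

**Lemma B.2.** *(a) For $1\le j\le n-1$, $\sum_{t\ge j}\prod_{l=j}^t(1-\mu_l)=\omega_j/m$. Hence, for every sequence $\phi$,*

$$\sum_{r\le t}k(r,t)\big(\phi(t)-\phi(r)\big)=\frac1m\sum_{j\ge1}\omega_j\big(\phi(j)-\phi(j-1)\big).$$

*(b) If $m\ge2$, then $\sum_{t\ge r}k(r,t)\frac{n-r}{n-t}\le3$ for every $r$.*

*Proof.* (a) Both sides of the first identity solve $c_j=(1-\mu_j)(1+c_{j+1})$ with $c_n=0$. In the second identity, the coefficient of the $j$-th increment on the left is $\sum_{r<j\le t}k(r,t)=c_j$.

(b) Let $e_r=\sum_{t\ge r}\frac{n-r}{n-t}\prod_{l=r+1}^t(1-\mu_l)$. We claim $e_r\le(m+\omega_{r+1})/(m-1)$. This holds for $e_{n-1}=1$. By backward induction,

$$e_r=1+\frac{n-r}{n-r-1}(1-\mu_{r+1})e_{r+1}\le1+\frac{(n-r)(r+1)}{n(m-1)}\le1+\frac{\omega_{r+1}+1}{m-1}.$$

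The sum in (b) equals $\mu_re_r\le(m+\omega_{r+1}-\omega_r)/(m-1)\le3$. ∎

### B.3 Concentration over the Unmasking Order

The following two variables measure the movement of the true conditionals along one trajectory:

$$Y=\frac1n\sum_{r<t}Q(r,t),\qquad Y_m=\sum_{r\le t}k(r,t)Q(r,t).$$

**Lemma B.3.** *If $p$ is $\kappa$-soft and $m\ge1$, then*

$$\mathbb E(Y-\mathcal E(X))^2\lesssim\ell\bar{\mathcal E},\qquad\mathbb E(mY_m-\mathcal E(X))^2\lesssim\ell m\bar{\mathcal E}.$$

*Proof.* For $i\notin S_t$ let $w_t^i=\sum_rk(r,t)(u_t^i-u_r^i)$. Define

$$w_t^*=w_t^{\sigma_{t+1}},\qquad\Gamma=\sum_tw_t^*,\qquad\Xi=\frac1n\sum_{r<t}(u_t^{\sigma_{t+1}}-u_r^{\sigma_{t+1}}).$$

Jensen's inequality, (4) and Lemma B.2(a) give

$$\sum_t\mathbb E(w_t^*)^2\lesssim\ell\bar{\mathcal E}/m.\tag{5}$$

**Step 1: comparing $\Gamma$ with $Y_m$, and $\Xi$ with $Y$.** We have $\mathbb E[w_t^*\mid\mathcal F_t]=\sum_rk(r,t)Q(r,t)$. Thus $\Gamma-Y_m$ is a sum of martingale differences, and (5) gives $\mathbb E(\Gamma-Y_m)^2\lesssim\ell\bar{\mathcal E}/m$. The same argument with weights $1/n$ in place of $k(r,t)$, using (3), gives $\mathbb E(\Xi-Y)^2\lesssim\ell\bar{\mathcal E}$.

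**Step 2: comparing $m\Gamma$ with $\Xi$.** For $t\ge1$ and $i\notin S_t$, we have $w_t^i=(1-\mu_t)(w_{t-1}^i+u_t^i-u_{t-1}^i)$. Equivalently,

$$\omega_t(u_t^i-u_{t-1}^i)=(m+\omega_{t+1})w_t^i-\omega_tw_{t-1}^i.$$

Let $W_t=\sum_{i\notin S_t}w_t^i$. Then

$$\Xi=\sum_{t\ge1}\frac tn\sum_{i\notin S_t}(u_t^i-u_{t-1}^i)=\sum_{t\ge1}\Big[\frac{m+\omega_{t+1}}{n-t}W_t-\frac tn(W_{t-1}-w_{t-1}^*)\Big].$$

Shift the index in the last term, using $W_0=0$ and $W_{n-1}=w_{n-1}^*$. This gives

$$m\Gamma-\Xi=\sum_t\Big(m-\frac{t+1}n\Big)\Big(w_t^*-\frac{W_t}{n-t}\Big).$$

Given $X$, these terms are martingale differences as the order is revealed. By (5), $\mathbb E(m\Gamma-\Xi)^2\lesssim\ell m\bar{\mathcal E}$.

**Step 3: comparing $\Xi$ with $\mathcal E(X)$.** By (3), $\mathbb E[\Xi\mid X]=\mathcal E(X)$. The chain rule gives

$$\Xi=\frac1n\sum_rg(S_r),\qquad g(S)=\log p(X^{S^c}\mid X^S)-\sum_{i\notin S}\log p(X^i\mid X^S).$$

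Generate the order by sorting independent uniform labels. Resample the label of a uniformly random position $j$, and let $D$ be the change in $\Xi$. The Efron–Stein inequality states that

$$\mathbb E\,\mathrm{Var}(\Xi\mid X)\le\tfrac n2\,\mathbb ED^2 .$$

Let $a\le b$ be the numbers of other positions that precede the two labels of $j$. For the rest of this step, let $\sigma$, $S_r$ and $u_r^i$ refer to the order obtained by moving $j$ to the end. This order is uniform and independent of $(a,b)$. Counting placements of the two labels gives

$$\mathbb P(a<r\le b)=r(n-r)\Big/\binom{n+1}2\le2\omega_r/n.$$

Up to sign,

$$nD=\sum_{r=a+1}^b\big[g(S_r)-g(S_{r-1}\cup j)\big]=\big[g(S_b)-g(S_a)\big]+\sum_{r=a+1}^b\big[g(S_{r-1})-g(S_{r-1}\cup j)\big].\tag{6}$$

Fix $(a,b)$ and put $F=\ell(f(b)-f(a))$. First,

$$g(S_a)-g(S_b)=\sum_{t\ge a}\big(u_{\min(t,b)}^{\sigma_{t+1}}-u_a^{\sigma_{t+1}}\big).$$

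By (4), its $L^2$ norm is $O(n\sqrt F)$. Second, symmetry of pointwise mutual information gives

$$g(S)-g(S\cup j)=\sum_{i\notin S\cup j}\log\frac{p(X^j\mid X^{S\cup i})}{p(X^j\mid X^S)}.$$

For $S=S_{r-1}$, this equals $(n-r)\,\mathbb E[u_r^j-u_{r-1}^j\mid X,j,\sigma_1,\dots,\sigma_{r-1}]$. Hence the last sum in (6), divided by $n$, differs from

$$\sum_{r=a+1}^b\Big(1-\frac rn\Big)(u_r^j-u_{r-1}^j)=\Big(1-\frac bn\Big)(u_b^j-u_a^j)+\frac1n\sum_{r=a+1}^{b-1}(u_r^j-u_a^j)$$

by a martingale whose second moment is $O(F)$, by (4). The weights on the right sum to at most one, so that expression also has second moment $O(F)$. Therefore

$$\mathbb ED^2\lesssim\ell\sum_r\delta_r\,\mathbb P(a<r\le b)\lesssim\ell\bar{\mathcal E}/n.$$

Thus $\mathbb E(\Xi-\mathcal E(X))^2\lesssim\ell\bar{\mathcal E}$. Combining the three steps proves both claims. ∎

## Appendix C. Proofs of Main Results

### C.1 Proof of Proposition 3.1

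We have $\mathbb E|B_m|\le\sum_{j=1}^n(m+1)/(m+\omega_j)\lesssim m\log n$. Average (2) over $B_m$ and apply Lemma B.2(a) and (3) to obtain the identity. Jensen's inequality, applied for each $x$, then gives

$$1-\Delta_p(B_m)\ge\mathbb E\,e^{-\mathcal E(X)/(2m)}\ge e^{-\lambda/(2m)}\,\mathbb P(\mathcal E(X)\le\lambda)\ge\mathbb P(\mathcal E(X)\le\lambda)-\frac{\lambda}{2m}.\qquad∎$$

### C.2 Proof of Theorem 3.2

Write $\omega=\omega_s$, which is at least $10$ by hypothesis. Set

$$h=\lfloor\omega/10\rfloor,\qquad t_0=s+1-h,\qquad t_1=t+1+h.$$

Then $0.9s\le t_0\le s$ and $t_1\le s+0.3\omega\le n$. Also $\omega_j\ge0.7\omega$ on $[t_0,t_1]$. Since $\bar{\mathcal E}\le\lambda$,

$$f(t_1-1)-f(t_0)\lesssim\lambda/\omega.\tag{7}$$

Call the $h$ positions in $S_{s+1}\setminus S_{t_0}$ *early*, and the $h$ positions in $S_{t_1}\setminus S_{t+1}$ *late*. Below, an early or late $i$ means $i=\sigma_v$ for a fixed rank $v$. For $i\in S_{t_1}\setminus S_{t_0}$, define

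$$a^i=1-\frac{\pi_{t_0}^i(X^i)}{p(X^i\mid X^{S_{t_1}\setminus i})}.$$

Let

$$Z=\frac1h\Big(\sum_{i\text{ early}}a^i-\sum_{i\text{ late}}a^i\Big),\qquad G=\log\frac{p(X^{S_{t+1}})}{p(X^{S_{s+1}})}-\sum_{i\in S_{t+1}\setminus S_{s+1}}u_{t_0}^i.$$

**Step 1: $\mathbb E[ZG]\ge f(t)-f(s)$.** Let $\phi$ be a function of $(\sigma,X^{S_{t_1}})$, and let $\phi_c$ be its value when $X^i$ is replaced by $c$. Conditioning on $\sigma$ and $X^{S_{t_1}\setminus i}$ gives

$$\mathbb E[a^i\phi]=\mathbb E\phi-\mathbb E\sum_c\pi_{t_0}^i(c)\phi_c.$$

This vanishes if $\phi$ does not depend on $X^i$. In particular, $\mathbb E[a^iG]=0$ for late $i$.

For early $i$, put $S=S_{s+1}\setminus i$ and $T=S_{t+1}\setminus i$. These are uniform nested sets of sizes $s$ and $t$ that avoid $i$, and both contain $S_{t_0}$. Up to terms free of $X^i$, $G$ equals $\log p(X^i\mid X^T)-\log p(X^i\mid X^S)$. Therefore

$$\mathbb E[a^iG]=f(t)-f(s)-\mathbb E\sum_c\pi_{t_0}^i(c)\log\frac{p(X^i=c\mid X^T)}{p(X^i=c\mid X^S)}.$$

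Given $(\sigma,X^S)$, the weights $\pi^i_{t_0}(c)$ are fixed and each ratio has mean one. By Jensen's inequality, the last expectation is nonpositive. Averaging over early $i$ proves the claim.

**Step 2: the size of $Z$.** Given $X$, $S_{t_0}$ and $S_{t_1}$, the number $a^i$ attached to each position is fixed, and the order within $S_{t_1}\setminus S_{t_0}$ is uniform. Pair the early ranks with the late ranks. Swapping one pair reverses the sign of its difference and leaves the other differences unchanged. The $h$ differences are therefore orthogonal. Lemma B.1 and (7) give $\mathbb E(a^i)^2\lesssim\kappa\lambda/\omega$. Since $h\asymp\omega$,

$$\|Z\|_2\lesssim\sqrt{\kappa\lambda}/\omega.\tag{8}$$

**Step 3: the size of $G$.** We can write

$$G=\sum_{r=s+1}^t(u_r^{\sigma_{r+1}}-u_{t_0}^{\sigma_{r+1}}).$$

Softness gives $|G|\le\ell(t-s)$. For the other bound, put $z=\lambda(t-s)/\omega$. The $r$-th term has conditional mean $Q(t_0,r)$ given $\mathcal F_r$. By (4) and (7),

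$$\Big\|G-\sum_{r=s+1}^tQ(t_0,r)\Big\|_2\lesssim\sqrt{\ell z}.\tag{9}$$

For fixed $r'$, the process $v\mapsto Q(r',v)$ is an $\mathcal F_v$-submartingale. Indeed,

$$Q(r',v)=\mathbb E\big[\mathrm{KL}(\pi_v^{\sigma_n}\|\pi_{r'}^{\sigma_n})\mid\mathcal F_v\big],$$

the process $\pi_v^{\sigma_n}$ is a martingale given $\sigma_n$, and KL is convex.

Now let $r'\le t_0$ and $s<r\le t\le v$. Use Lemma B.1 and the triangle inequality for $\|\sqrt\pi-\sqrt{\pi'}\|$, noting that $n-t_0\asymp n-r$. This gives

$$Q(t_0,r)\lesssim\ell\big(Q(r',r)+Q(r',t_0)\big)\le\ell\big(\mathbb E[Q(r',v)\mid\mathcal F_r]+\mathbb E[Q(r',v)\mid\mathcal F_{t_0}]\big).$$

There are $(t_0+1)(n-t)\gtrsim n\omega$ such pairs $(r',v)$. Summing over them yields

$$\omega\,Q(t_0,r)\lesssim\ell\big(\mathbb E[Y\mid\mathcal F_r]+\mathbb E[Y\mid\mathcal F_{t_0}]\big).$$

Lemma B.3 and $\lambda\ge\ell$ give $\|Y\|_2\lesssim\lambda$. Hence $\|Q(t_0,r)\|_2\lesssim\ell\lambda/\omega$. With (9), we obtain

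$$\|G\|_2\lesssim\ell\min\{t-s,\ 1+z\}.$$

The theorem follows from Step 1, (8) and the Cauchy–Schwarz inequality. ∎

### C.3 Proof of Theorem 3.3

Since $K\mapsto K^{1/4}$ is increasing and concave, we may condition on $B$. So assume that $B$ is deterministic and $K=|B|$.

We first bound the part of $Y_m$ that straddles one denoiser call.

**Lemma C.1.** *Let $p$ and $\lambda$ be as in Theorem 3.2, and let $m\ge40$. For $1\le b\le n-1$,*

$$\sum_{r<b\le t}k(r,t)\big(f(t)-f(r)\big)\lesssim\frac{\ell\sqrt{\kappa\lambda}}m\Big(1+\frac\lambda m\Big).$$

*Proof.* By Lemma B.2(a), the coefficient of $\delta_j$ on the left is

$$\frac{\omega_{\max(j,b)}}m\prod_{l=\min(j,b)}^{\max(j,b)-1}(1-\mu_l)=\frac{\omega_j}m\times\begin{cases}\prod_{l=b}^{j-1}\dfrac{\omega_l}{m+\omega_{l+1}},&j\ge b,\\[2ex]\prod_{l=j+1}^{b}\dfrac{\omega_l}{m+\omega_l},&j<b.\end{cases}$$

Each factor is at most $\omega_l/(\omega_l+m/2)\le\exp\big(-\frac{m}{2(m+\omega_l)}\big)$. Put $\tau_j=\sum_{l=1}^jm/(m+\omega_l)$. The coefficient is then $O\big(\frac{\omega_j}me^{-|\tau_j-\tau_b|/2}\big)$. It suffices to prove

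$$\sum_{j=s+1}^t\omega_j\delta_j\lesssim\ell\sqrt{\kappa\lambda}\,(1+\lambda/m)\tag{10}$$

for every block $\{s+1,\dots,t\}$ on which $\lfloor\tau_j\rfloor$ is constant, and then to sum a geometric series.

On such a block, $(t-s-1)m<m+\omega_s+t-s$. Hence $t-s\le3+2\omega_s/m$.

If $\omega_s<60$, then $\omega_j\le66$ on the block, and (10) follows from $f(t)-f(s)\le\ell$. Otherwise $t-s\le\omega_s/10$, so $\omega_j\le2\omega_s$ on the block and Theorem 3.2 applies. If $\omega_s\le m$, use the first term of its minimum, since $t-s\le5$. If $\omega_s>m$, use the second, since $(t-s)/\omega_s\le5/m$. ∎

Next we treat targets whose energy is essentially of one size.

**Lemma C.2.** *Let $p$ be $\kappa$-soft. Suppose $\|\mathcal E(X)-V\|_2\le\xi\lambda$ for some random variable $V\in[\lambda/2,\lambda]$. Put $\varepsilon=\ell^2K\sqrt{\kappa/\lambda}$. Then every denoiser satisfies*

$$1-\Delta_p(B,\hat\pi)\lesssim\xi+\varepsilon^{1/4}.$$

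*Proof.* We may assume $\xi\le1$ and $\varepsilon\le1/1600$. Set $y=\ell/\sqrt\varepsilon$ and $m=\lambda/y$. Then $y\ge40$ and $\lambda\ge y^4$, so $m\ge40$ and $\lambda\ge\ell$. Also $\|\mathcal E(X)\|_2\le2\lambda$. Lemma B.3 and Chebyshev's inequality give

$$\mathbb P(Y_m<y/4)\le\mathbb P(|mY_m-V|>\lambda/4)\lesssim\xi^2+\ell m/\lambda=\xi^2+\sqrt\varepsilon.$$

Let $R$ be the part of $Y_m$ coming from pairs with $B\cap(r,t]\ne\emptyset$. Lemma C.1, applied with $2\lambda$, gives

$$\mathbb ER\lesssim K\ell\sqrt{\kappa\lambda}\,y/m=y\sqrt\varepsilon.$$

Hence $\mathbb P(R>y/8)\lesssim\sqrt\varepsilon$.

Define

$$H_t=\frac1{n-t}\sum_{i\notin S_t}\Big\|\sqrt{\pi_t^i}-\sqrt{\hat\pi_{b(t)}^i}\Big\|^2,\qquad H=\sum_tH_t.$$

For pairs not counted in $R$, we have $b(r)=b(t)$. Lemma B.1 applied to $\pi_t^i$ and $\pi_r^i$, followed by the triangle inequality through $\hat\pi^i_{b(t)}$, gives

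$$Q(r,t)\lesssim\ell\Big(H_t+\frac{n-r}{n-t}H_r\Big).$$

By Lemma B.2(b), $Y_m-R\lesssim\ell H$. Therefore $H\ge c/\sqrt\varepsilon$, for an absolute $c>0$, outside an event of probability $O(\xi^2+\sqrt\varepsilon)$.

Finally, let $\Lambda=\sqrt{\hat p(X\mid\sigma,B)/p(X)}$. It is the product over $t$ of $\big(\hat\pi_{b(t)}^i(X^i)/\pi_t^i(X^i)\big)^{1/2}$ with $i=\sigma_{t+1}$. Given $\mathcal F_t$, this factor has mean $1-H_t/2\le e^{-H_t/2}$. Thus $\mathbb E[\Lambda e^{H/2}]\le1$. Since $\mathbb E\Lambda^2=1$, the Cauchy–Schwarz inequality gives

$$1-\Delta_p(B,\hat\pi)=\mathbb E\Lambda\le e^{-c/(2\sqrt\varepsilon)}+\sqrt{\mathbb P(H<c/\sqrt\varepsilon)}\lesssim\xi+\varepsilon^{1/4}.\qquad∎$$

*Proof of the theorem.* We may assume $\lambda\ge\ell^4\kappa K^2$.

Each cut term in Definition 2.4 depends on $x^i$ only through the log-ratio of two conditionals of $x^i$. Changing one token therefore changes $\mathcal E_p(x)$ by at most $2\ell$.

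Let $\zeta$ be independent of $X$, with density proportional to $e^{-|z|/(2\ell)}$. Put $V=\mathcal E_p(X)+\zeta$ and $\lambda_j=2^{j-1}\lambda$. Consider the partition

$$A_0=\{V\le\lambda/2\},\qquad A_j=\{\lambda_j/2<V\le\lambda_j\}\quad(j\ge1).$$

Let $\rho_j=\mathbb P(A_j)$, and let $q_j$ be the law of $X$ given $A_j$. Then $p=\sum_j\rho_jq_j$.

Changing one token changes $\mathbb P(A_j\mid X=x)$ by a factor of at most $e$. Each full conditional of $q_j$ is therefore within a factor $e$ of the same conditional of $p$. So $q_j$ is $e^2\kappa$-soft.

We next compare $\mathcal E_{q_j}(X)$ with $V$, conditionally on $A_j$. For any $S$, the variable $\log(q_j(X^S)/p(X^S))$ is at most $\log(1/\rho_j)$. It is below $-z$ with probability at most $e^{-z}$. Its $L^2$ norm is thus $O(1+\log(1/\rho_j))$. By Definition 2.4, the same bound holds for $\mathcal E_{q_j}(X)-\mathcal E_p(X)$. Also $\mathbb P(|\zeta|>2\ell z\mid A_j)\le e^{-z}/\rho_j$. Hence, given $A_j$,

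$$\|\mathcal E_{q_j}(X)-V\|_2\lesssim\ell\big(1+\log(1/\rho_j)\big).$$

Apply Lemma C.2 to each $q_j$ with $j\ge1$, keeping the same denoiser $\hat\pi$. Use $\sqrt p\le\sum_j\sqrt{\rho_jq_j}$ and $\sqrt\rho\,(1+\log(1/\rho))\le2$. This gives

$$1-\Delta_p(B,\hat\pi)\le\sqrt{\rho_0}+C\sum_{j\ge1}\Big[\frac{\ell}{\lambda_j}+\Big(\frac{\ell^4\kappa K^2}{\lambda_j}\Big)^{1/8}\Big].$$

Both series are geometric. Moreover,

$$\rho_0\le\mathbb P(\mathcal E_p(X)\le\lambda)+\mathbb P(|\zeta|\ge\lambda/2)\le\mathbb P(\mathcal E_p(X)\le\lambda)+C\ell^2/\lambda^2.$$

Since $\ell/\lambda\le(\ell^4\kappa K^2/\lambda)^{1/8}$, the theorem follows. ∎

### C.4 Proof of Theorem 3.4

Take $\lambda=\eta m$, with the constant in $m$ large enough that the last term in Theorem 3.3 is at most $\eta/4$. Let $P=\mathbb P(\mathcal E(X)\le\lambda)$. Then

$$1-P\le2(1-\sqrt P)\le2\Delta_p(B,\hat\pi)+\eta/2.$$

Proposition 3.1 gives the step count and $\Delta_p(B_m)\le1-P+\eta/2$. ∎

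### C.5 Proof of Theorem 3.5

We may assume that $L$ exceeds a large absolute constant, since otherwise the uniform target satisfies both claims. Put $N_*=\min\{\kappa K^2,n\}$. Every schedule has at least one step, so $N_*\ge L^6$.

**Construction.** Let $d=\max\{2,\lceil nL^4/(\kappa K^2)\rceil\}$ and $\beta=1/(1+\kappa(d-1))$. Define a channel on $d$ symbols by $W(c\mid c)=\beta$ and $W(x\mid c)=\kappa\beta$ for $x\ne c$. It preserves the uniform law, and $1/\kappa\le dW\le2$.

Let $I$ be the KL divergence of a row of $W$ from the uniform law, and let $J=nI$. Since $\beta\le2/(3d)$,

$$I\ge(d^{-1/2}-\beta^{1/2})^2\gtrsim1/d,\qquad J\gtrsim n/d\gtrsim N_*/L^4\ge L^2.$$

Draw $U$ uniformly from $[J/3,2J/3]$ and set $M=\lceil e^U\rceil$. Draw independent uniform codewords $c_1,\dots,c_M\in\mathcal D^n$, and define

$$p(x)=\frac1M\sum_{\theta=1}^M\prod_iW(x^i\mid c_\theta^i).$$

Each conditional of $p$ is a mixture of rows of $W$, so $p$ is $\kappa$-soft.

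Generate $X$ from a uniform index $\theta$, and put

$$\iota_t=\sum_{i\in S_t}\log\big(dW(X^i\mid c_\theta^i)\big),\qquad Z_t=d^t\,p(X^{S_t})=e^{\iota_t}/M+Z_t'.$$

Here $Z_t'\ge0$ is the contribution of the other codewords. Its mean over those codewords is at most one.

The process $\iota_t$ is a random walk independent of $U$. Its increments have mean $I$, absolute value at most $L$, and variance at most $\beta\log^2\kappa$. Hence

$$\mathrm{Var}\,\iota_n\le\frac{2n\log^2\kappa}{\kappa d}\lesssim\min\{K^2/L^2,\ J\}.$$

Set $A=C_0K/\sqrt L$ for a large absolute $C_0$. Since $K\ge L^3$, we have $A\ge20L$, and Bernstein's inequality gives

$$\mathbb P(|\iota_t-tI|>A/2)\le2e^{-10L}\qquad(0\le t\le n).\tag{11}$$

**The tuned schedule.** Let

$$s_-=\max\{0,\lfloor(\log M-A)/I\rfloor\},\qquad s_+=\min\{n,\lceil(\log M+A)/I\rceil\}.$$

Use one step to reach $s_-$, then $K-2$ nearly equal steps to reach $s_+$, and one final step. Omit empty steps. We bound the factorization error of each part, averaged over the codewords.

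The first step costs at most the KL divergence of $X^{S_{s_-}}$ from the uniform law. By Jensen's inequality and (11), this is at most

$$\mathbb E\log(1+e^{\iota_{s_-}}/M)\lesssim e^{-L}.$$

Given the codewords and $\theta$, the tokens are independent. The last step therefore costs at most $n$ times the conditional entropy of $\theta$ given $X^{S_{s_+}}$ and the codewords. This bound equals

$$n\,\mathbb E\log(MZ_{s_+}e^{-\iota_{s_+}})\le n\,\mathbb E\log(1+Me^{-\iota_{s_+}})\lesssim e^{-L}.$$

In both estimates, the final logarithm is $O(nL)$ on the exceptional event of (11), and at most $e^{-A/2}$ off it.

Finally, $f(n-1)-f(0)$ is the average mutual information between a token and the other tokens. By data processing through $\theta$, it is at most $I$. By (2), the middle steps cost at most

$$\frac{s_+-s_-}{K-2}\,I\le\frac{2A+2I}{K-2}\lesssim L^{-1/2}.$$

The expected factorization error is thus $O(L^{-1/2})$.

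**The given schedule.** List $B\cup\{n\}$ as $0=b_0<b_1<\cdots$. Let $P_k$ be $d^{b_k}$ times the probability that the sampler assigns to $X^{S_{b_k}}$. Let $\rho_k=e^{\iota_{b_k}}/(MZ_{b_k})$ be the posterior weight of the true index.

Condition on $M,B,\sigma,\theta,c_\theta$ and $X$, and expose the symbols of the other codewords one step at a time. For a position $i$ in step $k+1$, the factor $d\hat\pi_{b_k}^i(X^i)$ is a posterior average of the numbers $dW(X^i\mid c_{\theta'}^i)$. Its weights have already been exposed. These factors are thus conditionally independent, and each has mean at most $(1-\rho_k)+2\rho_k$. Hence

$$\tilde P_k=P_k\prod_{j<k}(1+\rho_j)^{-(b_{j+1}-b_j)}$$

is a nonnegative supermartingale starting at one. Consider the following events.

1. $\iota_n>\log M$. By Chebyshev's inequality, this fails with probability $O(1/J)$.
2. $|\iota_{b_k}-\log M|>3L$ for all $k$. Since $U$ is independent of $(\iota,B)$ and $|\log M-U|\le1$, this fails with probability $O(L\,\mathbb E|B|/J)=O(1/L)$.
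3. $Z_t\ge e^{-L}$ for all $t$. Given $p$ and $\sigma$, the process $1/Z_t$ is a mean-one martingale. By the maximal inequality, this fails with probability at most $e^{-L}$.
4. $\tilde P_k\le e^L$ for all $k$. This also fails with probability at most $e^{-L}$.

Suppose all four hold, and take the first $k$ with $\iota_{b_k}>\log M$. For $j<k$, we have $\rho_j\le e^{-2L}\le1/n$. Therefore $P_k\le e^{L+1}$, whereas $Z_{b_k}\ge e^{3L}$. The likelihood ratio $R_k=P_k/Z_{b_k}$ is then at most $e^{1-2L}$.

Given $p$, $\sigma$ and $B$, the process $R_k$ is a mean-one martingale, so $\sqrt{R_k}$ is a supermartingale. Let $T$ be the first step with $R_T\le e^{1-2L}$, or the last step if there is none. Optional stopping and the Cauchy–Schwarz inequality give

$$\mathbb E[1-\Delta_p(B)]\le\mathbb E\sqrt{R_T}\le e^{1/2-L}+\sqrt{\mathbb P(R_T>e^{1-2L})}\lesssim L^{-1/2}.$$

The tuned factorization error and $1-\Delta_p(B)$ are nonnegative, and their sum has mean $O(L^{-1/2})$. Some choice of $M$ and of the codewords therefore satisfies both claims. If $\kappa K^2\ge nL^4$, then $d=2$. ∎
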